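# Recursive Gaussian Models with Disjoint Logarithmic Voronoi Cells Are DAG Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian models on directed acyclic graphs (DAGs) have a unique maximum likelihood estimate for every positive definite sample covariance matrix, and their logarithmic Voronoi cells equal their log-normal spectrahedra. We prove a converse. Call a closed set of covariance matrices *recursive* if it is invariant under rescaling the variables and, in some ordering, the variance of each variable given its predecessors is unconstrained in their joint marginal. We show that a recursive model whose maximum likelihood estimate is always unique is a DAG model. No smoothness or algebraicity is assumed. The theorem applies to the closure of every acyclic linear structural equation model with correlated errors. It also applies when some variables are hidden, provided the model is taken without its inequality constraints. For bow-free path diagrams, we decide uniqueness by a vertex elimination rule. The conclusion fails for diagrams with feedback.

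## 1. Introduction

Alexandr and Hoşten [1] attach two convex sets to a point $\Sigma$ of a Gaussian model. The *logarithmic Voronoi cell* consists of the sample covariance matrices for which $\Sigma$ is a maximum likelihood estimate (MLE). The *log-normal spectrahedron* consists of those for which $\Sigma$ is a critical point of the likelihood. They catalogue models for which the two sets agree, and DAG models are among them. This paper shows that, among recursive models, the catalogue is complete.

A model is recursive if it is closed, it is unchanged by rescaling the variables, and the variables can be ordered so that each has an unconstrained residual variance given the earlier ones (Definition 3.1). The regression coefficients may obey any constraints compatible with these conditions, and the constraints may involve the covariances of earlier variables. Our main result is that a recursive model has a unique MLE for all positive definite data if and only if it is a DAG model (Theorem 4.3). In this class, uniqueness of the MLE therefore forces a description by conditional independence and a rational estimator.

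The closure of an acyclic linear structural equation model is recursive, whether or not its parameters are identifiable. So is the algebraic model obtained by hiding some variables and keeping only the polynomial equations. Hence the theorem settles uniqueness for both families (Corollary 5.1). For bow-free diagrams the answer can be read off the graph (Theorem 5.2).

The positive direction is classical [9, 11]. Drton and Richardson [7] showed that the likelihood of two seemingly unrelated regressions can be multimodal, and Drton [3] computed the critical points of further such systems. The possibility of several maxima is a recognized obstacle in fitting path diagrams [5], [4, Section 3.4]. In [8], covariance graphs are simplified for fitting, and those equivalent to DAGs are characterized. We know of no earlier proof that equivalence to a DAG is necessary for uniqueness in structural equation models. Such models can satisfy constraints that are not conditional independences, as in the following example, which shows the mechanism of our proof.

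**Example 1.1.** The Verma graph has edges $1\to2\to3\to4$, $1\to3$ and $2\leftrightarrow4$. In its model, $(X_1,X_2,X_3)$ has an arbitrary covariance matrix and
$$X_4=aX_3+c\,(X_2-\lambda X_1)+\text{independent noise},\qquad \lambda=\sigma_{12}/\sigma_{11}.$$
The MLE minimizes $f_S(\Sigma)=\log\det\Sigma+\operatorname{tr}(S\Sigma^{-1})$. For $r>0$, let
$$S=\begin{pmatrix}1&0&1&1\\0&1&1&0\\1&1&3&0\\1&0&0&2+r\end{pmatrix},\qquad 
\Sigma=\begin{pmatrix}1&0&1&0\\0&1&1&0\\1&1&3&0\\0&0&0&2+r\end{pmatrix}.$$
The matrix $\Sigma$ lies on the model, with $a=c=\lambda=0$. It is a critical point, because $X_4$ is uncorrelated with $X_2$ and $X_3$ in the sample and all other parameters match the sample.

However, the sample regression of $X_4$ is $2X_1+X_2-X_3$, with residual variance $r$. The model allows this regression when $\lambda=-2$. Form $\Sigma'$ from $\Sigma$ by using this regression for $X_4$, and by giving $X_2$ conditional mean $-2X_1$ and conditional variance $5$. Then
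$$f_S(\Sigma')-f_S(\Sigma)=\log\frac{5r}{2+r}.$$
So for $r<1/2$, the matrix $S$ lies in the log-normal spectrahedron at $\Sigma$ but outside the logarithmic Voronoi cell.

In the example, the vector $(2,1,-1)$ is orthogonal to the allowed regressions at one point of the model, and is itself allowed at another. We will see that uniqueness of the MLE forbids this. Scale invariance turns the prohibition into a condition on supports of vectors, and that condition is rigid enough to produce a graph.

## 2. Basics of logarithmic Voronoi cells and regressions

Let $\mathrm{PD}_V$ be the cone of positive definite matrices indexed by a finite set $V$. A *model* is a nonempty relatively closed set $\Theta\subseteq \mathrm{PD}_V$. Data are always matrices $S\in \mathrm{PD}_V$. The log-likelihood is a negative multiple of
$$f_S(\Sigma)=\log\det\Sigma+\operatorname{tr}(S\Sigma^{-1}).$$
This function has compact sublevel sets, so an MLE exists. The logarithmic Voronoi cell at $\Sigma\in\Theta$ is
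$$\log\mathrm{Vor}_\Theta(\Sigma)=\{S\in \mathrm{PD}_V: f_S(\Sigma)\le f_S(\Sigma')\text{ for all }\Sigma'\in\Theta\}.$$
It is convex and contains $\Sigma$. The relation $S\in\log\mathrm{Vor}_\Theta(\Sigma)$ is preserved under limits of pairs $(S,\Sigma)$ in $\mathrm{PD}_V\times\mathrm{PD}_V$. We say that $\Theta$ has *disjoint cells* if every $S$ has exactly one MLE.

The derivative of $f_S$ at $\Sigma$ in direction $X$ is $-\langle S-\Sigma,X\rangle_\Sigma$, where $\langle X,Y\rangle_\Sigma=\operatorname{tr}(\Sigma^{-1}X\Sigma^{-1}Y)$. At a smooth point, the log-normal spectrahedron $\mathcal K_\Theta(\Sigma)$ is therefore the set of $S\in\mathrm{PD}_V$ such that $S-\Sigma$ is orthogonal to the tangent space in this inner product.

The next lemma adapts Vlasov's fixed point argument for Chebyshev sets [10]. See [2] for Chebyshev sets with respect to Bregman distances.

**Lemma 2.1.** *Suppose $\Theta$ has disjoint cells and $S\in\log\mathrm{Vor}_\Theta(\Sigma)$. Then this cell contains every positive definite matrix $\Sigma+t(S-\Sigma)$ with $t\ge0$.*

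*Proof.* Let $\pi$ be the MLE map. If $S_k\to S$, the matrices $\pi(S_k)$ eventually lie in a sublevel set of $f_{S/2}$, and every limit point is an MLE for $S$. Hence $\pi$ is continuous.

Take a closed ball in $\mathrm{PD}_V$ centered at $S$. For small $\varepsilon>0$, the map $X\mapsto S+\varepsilon(S-\pi(X))$ sends the ball to itself. By Brouwer's theorem it has a fixed point $X$. Then $S$ is a convex combination of $X$ and $\pi(X)$, so it lies in the cell at $\pi(X)$. Thus $\pi(X)=\Sigma$ and $X=S+\varepsilon(S-\Sigma)$.

So the part of the ray inside the cell can always be prolonged. This part is also convex and closed in $\mathrm{PD}_V$, which proves the claim. ∎

We write $|x|_T^2=x^\top Tx$ and denote unit vectors by $e_i$. For $Q\subseteq W$, we regard $\mathbb R^Q$ as a coordinate subspace of $\mathbb R^W$.

Fix $v\in V$ and let $W=V\setminus v$. The *regression coordinates* of $\Sigma$ at $v$ are $(A,\beta,d)$, where
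$$A=\Sigma_{WW},\qquad \beta=A^{-1}\Sigma_{Wv},\qquad d=\Sigma_{vv}-|\beta|_A^2 .$$
If $S$ has coordinates $(T,y,r)$, then
$$f_S(\Sigma)=f_T(A)+\log d+\frac{r+|y-\beta|_T^2}{d}.\tag{1}$$

For $T\in\mathrm{PD}_W$ and disjoint sets $E,J\subseteq W$, put
$$\Gamma_{E|J}(T)=T_{JJ}^{-1}T_{JE},\qquad C_{E|J}(T)=T_{EE}-T_{EJ}T_{JJ}^{-1}T_{JE}.$$
The *residual* $u_{i|J}(T)=e_i-\Gamma_{i|J}(T)$ spans the $T$-orthogonal complement of $\mathbb R^J$ in $\mathbb R^{J\cup i}$. It is proportional to column $i$ of the inverse of $T_{J\cup i,J\cup i}$.

Given a model $\Theta'$ on $W$ and a set $Q\subseteq W$, *attaching the sink $v$ with parents $Q$* produces the model
$$\{(A,\beta,d):A\in\Theta',\ \beta\in\mathbb R^Q,\ d>0\}.$$
The model $\Theta(H)$ of a DAG $H$ is built by attaching its vertices in a topological order. It is a closed analytic submanifold of the positive definite cone. By (1), its likelihood splits into separate least squares problems. This gives the following known result; see [9, 11] and [1, Section 4].

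**Proposition 2.2.** *For every $T$, the function $f_T$ has exactly one critical point on $\Theta(H)$, and this point is the MLE. It agrees with $T$ in the coefficients and the residual variance of the regression of each vertex on its parents. In particular, each cell of $\Theta(H)$ equals its log-normal spectrahedron, and is relatively open in an affine space.*

## 3. Recursive models

The *marginal* of $\Theta$ on $W\subseteq V$ is $\Theta_W=\{\Sigma_{WW}:\Sigma\in\Theta\}$.

**Definition 3.1.** A model $\Theta$ is *scale invariant* if $D\Theta D=\Theta$ for every invertible real diagonal matrix $D$. A variable $v$ is *free* if $(A,\beta,d)\in\Theta$ implies $(A,\beta,d')\in\Theta$ for all $d'>0$. A scale invariant model is *recursive* if its variables can be ordered so that, for every $k$, the $k$th variable is free in the marginal on the first $k$ variables.

Every DAG model is recursive. When $v$ is free and $A\in\Theta_W$, we write
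$$B(A)=\{\beta:(A,\beta,1)\in\Theta\}.$$

**Lemma 3.2.** *Let $\Theta$ be scale invariant with free variable $v$. Then $B(A)$ is closed under real scalar multiplication, and $\Theta_W=\{A:(A,0,1)\in\Theta\}$ is a scale invariant model. If $\Theta$ has disjoint cells, so does $\Theta_W$.*

*Proof.* Rescaling $X_v$ sends $(A,\beta,d)$ to $(A,t\beta,t^2d)$. Since $v$ is free, $t\beta\in B(A)$ for $t\ne0$, and closedness gives the case $t=0$. The description of $\Theta_W$ follows. By (1), the MLEs for the data $(T,0,1)$ are the points $(A,0,1)$ such that $A$ is an MLE for $T$ in $\Theta_W$. ∎

For the rest of this section we assume:

> $(\ast)$ The model $\Theta$ is scale invariant and has disjoint cells, $v$ is free, and $\Theta_W$ is a DAG model.

Let $\alpha:\mathrm{PD}_W\to\Theta_W$ be the MLE map. For $T\in\mathrm{PD}_W$, put $B_T=B(\alpha(T))$, and let $U_T$ be the $T$-orthogonal complement of $B_T$.

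### 3.1. The allowed regressions

**Proposition 3.3.** *Each $B_T$ is a linear space, and it depends continuously on $T$. For every nonzero $y\in U_T$, every $A'\in\Theta_W$ and every $\beta\in B(A')$,*
$$f_T(A')+\log|y-\beta|_T^2\ \ge\ f_T(\alpha(T))+\log|y|_T^2 .\tag{2}$$

*Proof.* Write $[T,n]=\begin{pmatrix}T&n\\n^\top&1\end{pmatrix}$. Fix $A\in\Theta_W$ and let $\Sigma=[A,0]$. We claim that, for positive definite $[T,n]$,
$$[T,n]\in\log\mathrm{Vor}_\Theta(\Sigma)\iff \alpha(T)=A\ \text{ and }\ n^\top B(A)=0.\tag{3}$$
For the forward implication, compare $\Sigma$ with the points $[A',0]$, and then with the points $(A,t\beta,1)$ for $\beta\in B(A)$ and small $t$ of either sign. The reverse implication holds for $n=0$ by the proof of Lemma 3.2.

Let $b\in\mathbb R^W$ and $S_\varepsilon=(A,\varepsilon b,1)$. Let $\Sigma_\varepsilon=(A_\varepsilon,\beta_\varepsilon,d_\varepsilon)$ be its MLE. Comparison with $\Sigma$ gives
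$$f_{S_\varepsilon}(\Sigma_\varepsilon)-f_{S_\varepsilon}(S_\varepsilon)\le\varepsilon^2|b|_A^2 .$$
The left side is the sum of $\lambda-1-\log\lambda$ over the eigenvalues of $S_\varepsilon\Sigma_\varepsilon^{-1}$. Hence $\Sigma_\varepsilon-S_\varepsilon=O(\varepsilon)$. Since $v$ is free, (1) also gives $d_\varepsilon=1+O(\varepsilon^2)$.

Pass to a sequence $\varepsilon\downarrow0$ along which $(A-A_\varepsilon)/\varepsilon\to\Delta$ and $\beta_\varepsilon/\varepsilon\to\beta$. Then $\beta\in B(A)$, because $(A_\varepsilon,\beta_\varepsilon/\varepsilon,1)\in\Theta$. For a small fixed $c>0$, Lemma 2.1 puts $\Sigma_\varepsilon+c(S_\varepsilon-\Sigma_\varepsilon)/\varepsilon$ in the cell at $\Sigma_\varepsilon$. In the limit,
$$[A+c\Delta,\ cA(b-\beta)]\in\log\mathrm{Vor}_\Theta(\Sigma).\tag{4}$$
By the forward implication, $\beta$ is the $A$-orthogonal projection of $b$ onto the span of $B(A)$. If $b$ lies in that span, then $b=\beta\in B(A)$. So $B(A)$ is linear.

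Now let $n^\top B(A)=0$ and take $b=A^{-1}n$, so that $\beta=0$. Let $\mathcal N$ be the linear space parallel to the cell of $\Theta_W$ at $A$. The directions that point from $\Sigma$ into its cell form a convex cone. This cone contains $(\Delta',0)$ for all $\Delta'\in\mathcal N$. By (4) it contains $(\Delta,n)$, and $\Delta\in\mathcal N$ by the forward implication. Hence it contains $(T-A,n)$ whenever $\alpha(T)=A$. Lemma 2.1 completes the proof of (3).

For continuity, let $A_k\to A$ in $\Theta_W$, and pass to a subsequence with $B(A_k)\to L$ in a Grassmannian. Closedness gives $L\subseteq B(A)$. A small vector $n$ with $n^\top L=0$ is a limit of vectors $n_k$ with $n_k^\top B(A_k)=0$. Applying (3) to $[A_k,n_k]$ and passing to the limit gives $n^\top B(A)=0$. Thus $L=B(A)$.

Finally, let $y\in U_T$. After rescaling $X_v$, statement (3) says that the MLE for $(T,y,r)$ is $(\alpha(T),0,r+|y|_T^2)$. Compare it with $(A',\beta,r+|y-\beta|_T^2)$ and let $r\to0$. This gives (2). ∎

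**Corollary 3.4.** *No nonzero vector in any $U_T$ has the same support as a vector in any $B_{T'}$.*

*Proof.* Suppose a nonzero $y\in U_T$ has the same support as a vector in $B_{T'}$. By scale invariance, $y\in B(A')$ for some $A'\in\Theta_W$. Taking $\beta=y$ contradicts (2). ∎

### 3.2. Ordering the variables

The following lemma converts the condition on supports into an explicit formula.

**Lemma 3.5.** *Let $\emptyset\ne P\subseteq W$. For $T\in\mathrm{PD}_W$, let $\mathbb R^P=F_T\oplus G_T$ be a $T$-orthogonal decomposition that depends continuously on $T$. Suppose no nonzero vector in any $F_T$ has the same support as a vector in any $G_{T'}$. Then there is $i\in P$ such that $u_{i|P\setminus i}(T)$ lies in $F_T$ for all $T$, or lies in $G_T$ for all $T$.*

*Proof.* Let $Q(T)$ be the support of a general vector of $G_T$. Suppose $Q=Q(T)$ is nonempty. The orthogonal complement of $G_T$ in $\mathbb R^Q$ lies in $F_T$, so it has no vector with support $Q$. It is therefore contained in a coordinate hyperplane of $\mathbb R^Q$. This means that
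$$u_{i|Q\setminus i}(T)\in G_T\quad\text{for some } i\in Q.\tag{5}$$

For $Q\subseteq P$, let $Y_Q$ be the set of $T$ for which $T_{QQ}^{-1}$ has a zero entry. Call $T$ *generic* if it lies in no $Y_Q$. Generic matrices are dense.

If $Q\neq Q'$, then $Y_Q\cap Y_{Q'}$ has codimension at least two. To see this, suppose $x\in Q\setminus Q'$. The set $Y_{Q'}$ is a finite union of connected analytic hypersurfaces, each containing all $T$ with $T_{Q'Q'}=I$. One such $T$ is obtained from the identity by placing a small $\varepsilon\neq0$ in every off-diagonal position of row and column $x$. This $T$ is not in $Y_Q$. So none of these hypersurfaces is contained in $Y_Q$.

Removing all the intersections $Y_Q\cap Y_{Q'}$ therefore leaves a connected open set $\mathcal O$. We show that near each $T_0\in\mathcal O$, the function $Q(T)$ is constant on generic matrices.

By continuity, $Q(T)\supseteq Q(T_0)$ near $T_0$. Suppose a value $Q\supsetneq Q(T_0)$ occurs arbitrarily close to $T_0$. Passing to the limit in (5), some $u_{i|Q\setminus i}(T_0)$ lies in $G_{T_0}$. It has a zero entry in $Q$, so $T_0\in Y_Q$. There is at most one such $Q$.

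Suppose the smaller value $Q(T_0)$ also occurs at a generic matrix $T'$. Choose $x\in Q\setminus Q(T_0)$. The vector $u_{x|Q\setminus x}(T')$ is orthogonal to $G_{T'}$, so it lies in $F_{T'}$. Its support is $Q$, because $T'$ is generic. This contradicts the hypothesis, since $Q$ is also the support of a vector in some $G_T$.

Since $\mathcal O$ is connected, $Q(T)$ is the same set for all generic $T$. The same holds for the support of $F_T$, and the two supports cannot both be $P$. Say $i\in P$ is missing from the support of $G_T$. Then $u_{i|P\setminus i}(T)\in F_T$ for generic $T$, and by continuity for all $T$. ∎

**Proposition 3.6.** *There are an ordering of $W$ and a set $N\subseteq W$ such that, for all $T\in\mathrm{PD}_W$,*
$$B_T=\operatorname{span}\{u_{i|\mathrm{pre}(i)}(T):i\in N\},\qquad U_T=\operatorname{span}\{u_{i|\mathrm{pre}(i)}(T):i\notin N\}.$$
*Here $\mathrm{pre}(i)$ is the set of predecessors of $i$.*

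*Proof.* By Proposition 3.3 and Corollary 3.4, Lemma 3.5 applies to $\mathbb R^W=B_T\oplus U_T$. Place the resulting index $i$ last. The intersections of $B_T$ and $U_T$ with $\mathbb R^{W\setminus i}$ again satisfy the hypotheses of the lemma, so we may repeat. ∎

### 3.3. Regressions that are preserved along cells

If $N$ is an initial segment, then $B_T=\mathbb R^N$, and $\Theta$ arises from $\Theta_W$ by attaching a sink. Suppose it is not. Let $E$ be the last maximal run of consecutive elements of $N$. Let $J$ be the set of all elements before $E$, and let $j$ be the last element of $J$. Thus $j\notin N$.

Abbreviate $\Gamma_T=\Gamma_{E|J}(T)$ and $C_T=C_{E|J}(T)$. Proposition 3.6 gives
$$B_T=B'_T\oplus\{(-\Gamma_Ta,\ a):a\in\mathbb R^E\}\subseteq\mathbb R^{J\cup E},\tag{6}$$
where $B'_T\subseteq\mathbb R^{J\setminus j}$ depends only on $T_{JJ}$.

**Proposition 3.7.** *Row $j$ of $\Gamma_T$ is constant on each cell of $\Theta_W$. For every $A\in\Theta_W$, the derivative of $C_T$ at $T=A$ vanishes along the cell at $A$.*

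*Proof.* Let $\gamma_T$ be row $j$ of $\Gamma_T$. By (6), every $\beta\in B_T$ satisfies $\beta_j=-\gamma_T\beta_E$, and $\beta_E$ is arbitrary. So $B_T$ determines $\gamma_T$. Since $B_T$ is constant on cells by definition, the first claim follows.

Fix $c\in\mathbb R^E$. For $A\in\mathrm{PD}_W$, let $z=u_{j|J\setminus j}(A)$. Define $A^t$ by replacing $\Gamma_A$ with $\Gamma_A+tzc^\top$, while keeping $A_{JJ}$, $C_A$, and the conditional law of the other variables given $X_{J\cup E}$. Factoring the density in this order gives
$$f_T(A^t)-f_T(A)=-2t\,\ell(T)\,C_A^{-1}c+t^2|z|_T^2\;c^\top C_A^{-1}c,\tag{7}$$
where $\ell(T)=z^\top T_{JJ}(\Gamma_T-\Gamma_A)=z^\top(T_{JE}-T_{JJ}\Gamma_A)$.

Now let $A\in\Theta_W$. The function $\ell$ is linear in $T$ and vanishes at $A$. Since $A_{JJ}z=|z|_A^2e_j$, its derivative at $A$ is $|z|_A^2$ times that of $\gamma_T$. Hence $\ell$ vanishes on the cell at $A$.

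It follows that the velocity of $A^t$ at $t=0$ is orthogonal to this cell for $\langle\cdot,\cdot\rangle_A$. By Proposition 2.2, it is tangent to $\Theta_W$. The curves $A^t$ are thus integral curves of a smooth vector field tangent to the closed submanifold $\Theta_W$. Therefore $A^t\in\Theta_W$. By (6),
$$B(A^t)=\{\beta-t(c^\top\beta_E)z:\beta\in B(A)\}.$$

Let $T$ lie in the cell at $A$, so that $B(A)=B_T$. Put
$$y=u_{j|J\setminus j}(T)\in U_T,\qquad a=-t|y|_T^2\,C_T^{-1}c,\qquad \beta=(-\Gamma_Ta,\ a)\in B(A).$$
The vector $\beta$ is $T$-orthogonal to $\mathbb R^J$, and $|\beta|_T^2=a^\top C_Ta$. Also $y^\top Tz=|y|_T^2$, because $z-y\in\mathbb R^{J\setminus j}$. Hence
$$|y-\beta+t(c^\top a)z|_T^2=|y|_T^2-t^2|y|_T^4\;c^\top C_T^{-1}c+O(t^4).$$
Insert this and (7) into (2), with $A'=A^t$. The terms of order $t^2$ give
$$|z|_T^2\;c^\top C_A^{-1}c\ \ge\ |y|_T^2\;c^\top C_T^{-1}c .$$
Equality holds at $T=A$, which is a relative interior point of the cell. So the two sides have equal derivatives there along the cell.

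Since $|z|_T^2=|y|_T^2+|z-y|_T^2$ and $y=z$ at $T=A$, the functions $|z|_T^2$ and $|y|_T^2$ agree to first order at $A$. Thus $c^\top C_T^{-1}c$ has zero derivative along the cell. As $c$ was arbitrary, so does $C_T$. ∎

## 4. Directed graphical models

We now translate Proposition 3.7 into a statement about graphs. A set $E$ of vertices in a DAG is a *block over $J$* if it can be ordered so that the parents of each element are exactly $J$ together with the earlier elements of $E$.

The order within a block can be changed at will. The model stays the same, because the block encodes an arbitrary Gaussian regression of $X_E$ on $X_J$. No cycle is created, because no vertex of $J$ is a descendant of a vertex of $E$.

**Lemma 4.1.** *Let $H$ be a DAG on $W$, and let $E,J\subseteq W$ be disjoint. Suppose that:*

1. *at every $A\in\Theta(H)$, the derivative of $C_{E|J}$ vanishes along the cell at $A$;*
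2. *if $J\neq\emptyset$, there is $j\in J$ such that row $j$ of $\Gamma_{E|J}$ is constant on every cell.*

*Then $E$ is a block over $J$ in some DAG with the same model as $H$.*

*Proof.* We use induction on $|W|$ and may assume $E\neq\emptyset$. Let $s$ be a sink of $H$ with parents $Q$. We use regression coordinates at $s$. By Proposition 2.2, if $T'$ lies in the cell of $\Theta(H-s)$ at $A'$, then
$$(T',b,d)\ \text{ lies in the cell of }\Theta(H)\text{ at }\ (A',b,d)\qquad\text{for all }b\in\mathbb R^Q,\ d>0.\tag{8}$$
If $s\notin J\cup E$, both hypotheses pass to $H-s$. We apply induction and reattach $s$. So assume $s\in J\cup E$.

*The set $J\cup E$ is contained in $Q\cup s$.* Suppose $x\in J\cup E$ lies outside $Q\cup s$. Changing the entry $T_{sx}$ does not change the MLE, so it keeps $T$ in its cell. If $s,x\in E$, this contradicts hypothesis 1 at the identity matrix.

Otherwise write $\{s,x\}=\{h,i\}$ with $h\in J$. For $k\in E$, the derivative of the $(j,k)$ entry of $\Gamma_{E|J}$ with respect to $T_{hi}$ is $p_hu_i+p_iu_h$. Here $p=T_{JJ}^{-1}e_j\in\mathbb R^J$ and $u=u_{k|J}(T)$. Choose $T_{JJ}$ so that $p_h\ne0$. If $i\in E$, take $k=i$ and arrange $u=e_k$. If $i\in J$, arrange $u=e_k+e_i$. In both cases the derivative is nonzero, contradicting hypothesis 2.

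Put $J'=J\setminus s$ and $E'=Q\setminus J$. Then $Q=J'\cup E'$ and $E\setminus s\subseteq E'$.

*The pair $(E',J')$ satisfies both hypotheses for $H-s$.* Write $\Gamma'$ and $C'$ for $\Gamma_{E'|J'}(T')$ and $C_{E'|J'}(T')$. Let $T=(T',b,d)$ as in (8), and put $a=b_{E'}$.

If $s\in E$, then column $s$ of $\Gamma_{E|J}(T)$ is $b_J+\Gamma'a$, and the $(s,s)$ entry of $C_{E|J}(T)$ is $d+a^\top C'a$. Since $a$ is arbitrary, both hypotheses are inherited.

If $s\in J$, then row $s$ of $\Gamma_{E|J}(T)$ is
$$g=\frac{(a^\top C')_E}{d+a^\top C'a},$$
and row $i\in J'$ is $\Gamma'_{iE}-\bigl(b_i+(\Gamma'a)_i\bigr)g$. Hypothesis 2 implies that $g$ is constant on the cells of $\Theta(H-s)$, for all $a$ and $d$. This is immediate if $j=s$. Otherwise, subtract the expressions for row $j$ at two values of $b_j$.

The numerator of $g$ is nonzero for general $a$. Varying $d$ then shows that $a^\top C'a$ is constant on cells. So $C'$ is constant on cells, which gives hypothesis 1.

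For hypothesis 2, let $M$ be the matrix with columns $u_{k|J'}(A')$, $k\in E'$. Then
$$M^\top T'M=C'(T')+\bigl(\Gamma'(T')-\Gamma'(A')\bigr)^\top T'_{J'J'}\bigl(\Gamma'(T')-\Gamma'(A')\bigr).$$
On the cell at $A'$, the trace of the left side is a linear function with a minimum at the relative interior point $A'$. It is therefore constant, and $\Gamma'(T')=\Gamma'(A')$.

By induction, we may assume that $E'$ is a block over $J'$ in $H-s$. Then $E'\cup s$ is a block over $J'$ in $H$. If $s\in E$, reorder this block to begin with $E$. If $s\in J$, reorder it to begin with $s$, followed by $E$. Now $E$ is a block over $J$. ∎

**Proposition 4.2.** *Every model satisfying $(\ast)$ is a DAG model.*

*Proof.* We use induction on $|V|$. If the set $N$ of Proposition 3.6 is an initial segment, we are done. Otherwise, define $E$ and $J$ as in Section 3.3. By Proposition 3.7 and Lemma 4.1, we have $\Theta_W=\Theta(H)$ for a DAG $H$ in which $E$ is a block over $J$. Order this block as in Proposition 3.6. We show that $\Theta$ arises from $\Theta_{V\setminus s}$ by attaching a sink $s$, where $s$ is also a sink of $H$.

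Suppose first that $H$ has a sink $s\notin J\cup E$, with parents $Q$. The distributions in $\Theta$ are given by
$$X_s=b^\top X_Q+\varepsilon_s,\qquad X_v=\beta^\top X_{J\cup E}+\varepsilon_v,$$
where $\varepsilon_s$, $\varepsilon_v$ and $X_{W\setminus s}$ are independent. By (6), the constraint on $\beta$ involves neither $b$ nor the variance of $\varepsilon_s$. So $s$ is attached as a sink with parents $Q$.

Otherwise, the last element $s$ of $E$ is a sink of $H$, with parents $Q=(J\cup E)\setminus s$. By Proposition 3.6,
$$B(A)=B''\oplus\mathbb R\,u_{s|Q}(A),$$
where $B''\subseteq\mathbb R^Q$ depends only on $A_{QQ}$. The distributions in $\Theta$ are now given by
$$X_s=b^\top X_Q+\varepsilon_s,\qquad X_v=\beta^\top X_Q+a\varepsilon_s+\varepsilon_v,\qquad \beta\in B'',$$
with $a$, $b$ and the two noise variances arbitrary. The pair $(\varepsilon_s,\,a\varepsilon_s+\varepsilon_v)$ has an arbitrary positive definite covariance matrix. We may therefore generate $X_v$ first, and then obtain $X_s$ by an arbitrary regression on $Q\cup v$. So $s$ is attached as a sink with parents $Q\cup v$.

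In both cases $s$ is free. By Lemma 3.2, $\Theta_{V\setminus s}$ is a scale invariant model with disjoint cells. The displayed equations show that $v$ is free in it, and its marginal on $W\setminus s$ is $\Theta(H-s)$. By induction it is a DAG model, and hence so is $\Theta$. ∎

**Theorem 4.3.** *For a recursive model $\Theta\subseteq\mathrm{PD}_V$, the following are equivalent.*

*(a) Every $S\in\mathrm{PD}_V$ has a unique maximum likelihood estimate in $\Theta$.*

*(b) The model is a smooth submanifold, and $\log\mathrm{Vor}_\Theta(\Sigma)=\mathcal K_\Theta(\Sigma)$ for all $\Sigma\in\Theta$.*

*(c) There is a DAG $H$ on $V$ with $\Theta=\Theta(H)$.*

*Proof.* Proposition 2.2 shows that (c) implies (b).

Assume (b), and let $S$ lie in the cells at $\Sigma_1$ and $\Sigma_2$. The affine function $T\mapsto f_T(\Sigma_2)-f_T(\Sigma_1)$ is nonnegative on the relatively open set $\mathcal K_\Theta(\Sigma_1)$ and vanishes at $S$. So it vanishes at $T=\Sigma_1$, which forces $\Sigma_2=\Sigma_1$. This gives (a).

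Assume (a), and use induction on $|V|$. The last variable $v$ is free. The marginal $\Theta_W$ is recursive and has disjoint cells by Lemma 3.2, so it is a DAG model. Proposition 4.2 gives (c). ∎

Condition (a) can fail because of exceptional data. For analytic models, its failure is visible on an open set of data.

**Corollary 4.4.** *Let $\Theta$ be a recursive model that is a connected real analytic submanifold and is not a DAG model. Then there is a nonempty open set of matrices $S$ for which the likelihood has a critical point that is not a global maximum.*

*Proof.* The pairs $(\Sigma,S)$ with $S\in\mathcal K_\Theta(\Sigma)$ form a connected open subset of the normal bundle of $\Theta$. The projection to $S$ is a local diffeomorphism at the pairs $(\Sigma,\Sigma)$. By analyticity, it is a local diffeomorphism on a dense open set. The pairs for which $\Sigma$ is not an MLE form an open set, which is nonempty by Theorem 4.3. Its image therefore has nonempty interior. ∎

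## 5. Structural equation models

Let $G$ be a mixed graph with directed and bidirected edges. Its linear structural equation model [4] is
$$M_G=\{(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}\}.$$
Here $\Lambda$ is supported on the directed edges, with $I-\Lambda$ invertible. The matrix $\Omega$ is positive definite, with off-diagonal support on the bidirected edges. We call $G$ *acyclic* if it has no directed cycle.

Let $\Theta_G$ be the closure of $M_G$ in the positive definite cone. For a set $V$ of observed vertices, let $\Theta^{\mathrm{alg}}_{G,V}$ be the intersection of $\mathrm{PD}_V$ with the Zariski closure of $\{\Sigma_{VV}:\Sigma\in M_G\}$.

**Corollary 5.1.** *Let $G$ be an acyclic mixed graph, and let $\Theta$ be $\Theta_G$ or $\Theta^{\mathrm{alg}}_{G,V}$. Then $\Theta$ has a unique MLE for all positive definite data if and only if it is the model of a DAG on its observed variables. Likewise, the MLE in $M_G$ always exists and is unique if and only if $M_G$ is a DAG model.*

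*Proof.* Both models are scale invariant. We check that they are recursive.

If $v$ has no children, changing $\Omega_{vv}$ changes only $\Sigma_{vv}$. So $v$ is free in $M_G$ and in $\Theta_G$. The marginal of $M_G$ on the other vertices is $M_{G-v}$. The marginal of $\Theta_G$ is closed by Lemma 3.2, so it equals $\Theta_{G-v}$. By induction, $\Theta_G$ is recursive.

For the second model, let $v$ be the last vertex of $V$ in a topological order, and let $W=V\setminus v$. Increasing $\Omega_{vv}$ adds a positive multiple of $e_ve_v^\top$ to $\Sigma_{VV}$. The Zariski closure is therefore invariant under adding any real multiple, so $v$ is free.

The marginal of $\Theta^{\mathrm{alg}}_{G,V}$ on $W$ lies in $\Theta^{\mathrm{alg}}_{G,W}$ and contains all $\Sigma_{WW}$ with $\Sigma\in M_G$. By Lemma 3.2 it is Zariski closed in $\mathrm{PD}_W$. So it equals $\Theta^{\mathrm{alg}}_{G,W}$, and induction applies again.

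Now use Theorem 4.3. For the last statement, note that a matrix in $\Theta_G\setminus M_G$ has no MLE in $M_G$. ∎

### 5.1. Bow-free path diagrams

A mixed graph is *bow-free* if any two vertices are joined by at most one edge. A *district* $D$ is a connected component of its bidirected part. Write $D^+$ for the union of $D$ and the parents of its vertices. Call a vertex $s$ in the district $D$ *removable* if it has no children and is adjacent to every other vertex of $D^+$.

**Theorem 5.2.** *Let $G$ be acyclic and bow-free. Then $\Theta_G$ has a unique MLE for all positive definite data if and only if $G$ can be reduced to the empty graph by repeatedly deleting a removable vertex of the current graph. Any removable vertex may be chosen at each step.*

*Proof.* Let $s$ be removable, and let $W$ be the set of other vertices. The coefficient vector of the regression of $X_s$ on $X_W$ is
$$\beta=\Lambda_{Ws}+(I-\Lambda_{WW})\,\Omega_{WW}^{-1}\,\Omega_{Ws}.$$
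It is supported on $D^+\setminus s$, which is the set of neighbors of $s$. The linear map $(\Lambda_{Ws},\Omega_{Ws})\mapsto\beta\in\mathbb R^{D^+\setminus s}$ is bijective when $\Lambda_{WW}=0$ and $\Omega_{WW}=I$. So it is bijective for general parameters. Hence $\Theta_G$ arises from $\Theta_{G-s}$ by attaching a sink. This proves sufficiency.

Conversely, suppose $\Theta_G$ has disjoint cells. By Lemma 3.2, this property survives the deletion of any childless vertex. So it suffices to find one removable vertex. By Corollary 5.1, $\Theta_G=\Theta(H)$ for a DAG $H$.

Setting edge parameters to zero shows that $M_{G[P]}\subseteq\Theta(H[P])$ for every pair of induced subgraphs on a set $P$. Taking $|P|=2$, vertices adjacent in $G$ are adjacent in $H$. The dimension of $\Theta_G$ is at most the number of vertices and edges of $G$, so the two graphs have the same adjacencies.

Let $i,k$ be nonadjacent neighbors of $c$. Call $c$ a *collider* between them if both edges have an arrowhead at $c$. In either graph, this holds exactly when $\sigma_{ik}$ vanishes on the induced model on $\{i,c,k\}$. If $c$ is not a collider in $H$, then $\sigma_{ik}\sigma_{cc}=\sigma_{ic}\sigma_{ck}$ on the induced model of $H$. The inclusion for $|P|=3$ thus shows that $G$ and $H$ have the same colliders of this kind.

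Fix a district $D$. Call $c\in D^+$ an *apex* if it is adjacent to all other vertices of $D^+$, and is a collider between any two nonadjacent ones.

*An apex exists.* We use a singular error covariance, in the spirit of [6]. Let $\Omega_0$ be the Laplacian of the bidirected graph on $D$, extended by the identity outside $D$. Take a general $\Lambda$, and let $\Sigma_\varepsilon$ be the covariance matrix given by $(\Lambda,\Omega_0+\varepsilon I)$. The kernel of $\Sigma_0$ is spanned by $z=(I-\Lambda)\mathbf 1_D$, which has support $D^+$.

For $\varepsilon>0$, we have $\Sigma_\varepsilon\in\Theta(H)$. Its determinant is the product of the residual variances of the vertices given their parents in $H$. This product tends to zero, and $\Sigma_\varepsilon\succeq\Sigma_0$. So some vertex $c$ has residual variance zero under $\Sigma_0$. Then $z$ is proportional to $e_c-b$, with $b$ supported on the parents of $c$ in $H$. Thus $c\in D^+$, and all other vertices of $D^+$ are its parents in $H$. So $c$ is an apex.

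*If $c$ is an apex and $c\to t$ in $G$ with $t\in D^+$, then $t$ is an apex.* The vertex $t$ is adjacent to every other $x\in D^+$, since otherwise $c$ would be a collider between $x$ and $t$. Let $i,k\in D^+$ be nonadjacent, and suppose $t$ is not a collider between them. Then $H[\{i,k,c,t\}]$ implies that $X_i$ and $X_k$ are independent given $X_t$. But keeping only the three edges of $G$ that join $c$ to $i,k,t$ gives matrices with $\sigma_{ik}=0$ and $\sigma_{it}\sigma_{kt}\neq0$. This is a contradiction.

Let $c(D)$ be the last apex of $D^+$ in a fixed topological order of $G$. It has no children in $D^+$. Hence it lies in $D$, and every vertex of $D^+\setminus D$ is a parent of it in $G$.

Choose $D$ so that $c(D)$ is as late as possible. If $c(D)$ had a child in another district $D'$, it would be a parent of $c(D')$, contradicting this choice. So $c(D)$ is removable. ∎

Two special cases are worth recording. Consider seemingly unrelated regressions with unrestricted covariance matrices for the errors and for the covariates. A response is removable exactly when its set of regressors contains those of all other responses. So the MLE is always unique if and only if the sets of regressors are nested.

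In a covariance graph, a vertex is removable exactly when it is adjacent to the rest of its component. By Wolk's theorem [12], every connected induced subgraph has such a vertex exactly when there is no induced path or cycle on four vertices. So these are precisely the covariance graphs whose MLE is always unique.

### 5.2. Feedback and inequality constraints

Acyclicity cannot be dropped from Corollary 5.1.

**Example 5.3.** Let $G$ be the directed cycle $1\to2\to\cdots\to m\to1$ with $m\ge4$. Its concentration matrices are the positive definite sums $\sum_iy_iy_i^\top$, where $y_i$ is supported on $\{i-1,i\}$ and has nonzero $i$th entry. They lie in the closed convex cone $\mathcal C$ of sums of positive semidefinite matrices supported on consecutive pairs.

Conversely, let $K=(k_{ij})\in\mathcal C$ be positive definite, with all $k_{i,i+1}\neq0$. The positive vectors $x$ satisfying
$$x_i+k_{i,i+1}^2/x_{i+1}\le k_{ii}\quad\text{for all }i$$
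form a nonempty compact set. At a maximizer of $\sum_ix_i$, all these inequalities are equalities. Taking $y_i=(x_ie_i+k_{i-1,i}e_{i-1})/\sqrt{x_i}$ then shows that $K^{-1}\in M_G$.

So the concentration matrices of $\Theta_G$ are exactly the positive definite elements of $\mathcal C$. Since $f_S$ is strictly convex in $K$, the MLE is always unique. However, $\Theta_G$ is not a DAG model. Such a DAG would have the cycle as its skeleton, and the two nonadjacent parents of a sink would give a nonzero entry of $K$ off the cycle.

Definition 3.1 requires that residual variances can be decreased as well as increased, and this is also needed. The bivariate model $4\sigma_{12}^2\le\sigma_{11}\sigma_{22}$ is scale invariant and closed under adding independent noise. It is convex in $K$, so it has disjoint cells, but it is not a DAG model.

A hidden variable model with its inequality constraints retained is only guaranteed to allow increases. For this reason Corollary 5.1 treats hidden variables through the Zariski closure. We have not proved the corresponding statement for the Euclidean closure, and we leave it as a conjecture.

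**Conjecture 5.4.** Let $G$ be an acyclic mixed graph and $V$ a set of its vertices. If the closure of $\{\Sigma_{VV}:\Sigma\in M_G\}$ in $\mathrm{PD}_V$ has disjoint cells, then it is the model of a DAG on $V$.
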